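\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximate Selections and Vector Quasi-Equilibria:\\
Limits of Relaxed Continuity without Local Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} {\small We study approximate selections of convex-valued correspondences from paracompact spaces into metric linear spaces. Firstly, we prove that, among the spaces containing a regular basic sequence, the Deutsch--Kenderov theorem on almost lower semicontinuous correspondences holds only in the locally convex ones. Secondly, we show that lower semicontinuity behaves differently. For $0<p_1\le p_2\le\dots\le1$, all lower semicontinuous correspondences into the Nakano space $\ell(p_n)$ have approximate selections if and only if
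\[
\sum_{n\ge2}\Big(1-p_n+\frac1{\log n}\Big)n^{p_n-2}=\infty .
\]
This fails in $\ell_p$ for $0<p<1$, but holds in some spaces which are not locally convex. In these two settings, the same conditions are necessary and sufficient for the approximate solvability of generalized vector quasi-equilibrium problems with a compact decision set, classical assumptions on the constraint and the objective, and no restriction on the range of the parameter correspondence.}

\section{Introduction}

In a generalized vector quasi-equilibrium problem, one looks for a decision $x\in K(x)$ and a parameter $y\in T(x)$ such that no feasible alternative improves on $x$. Patriche \cite{pat} weakened the usual assumptions for this problem in two separate directions. Her Theorem 1 allows almost lower semicontinuous correspondences. It is set in Banach spaces and rests on the approximate selection theorem of Deutsch and Kenderov \cite{dk}. Her Theorem 3 does without local convexity. It asks for lower semicontinuous correspondences whose ranges are of the Zima type and lie in compact convex sets, and it rests on an almost fixed point theorem of Park.

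We ask how much of this approximation technique survives in a metric linear space $Y$ when nothing is assumed about the range of $T$. The answer depends on which of the two continuity notions is used. Firstly, if $Y$ contains a regular basic sequence, then the Deutsch--Kenderov theorem, and the approximate solvability of the problem for almost lower semicontinuous $T$, are both equivalent to the local convexity of $Y$ (Theorem \ref{t1}). Secondly, for lower semicontinuous $T$ local convexity is not necessary. We find the exact boundary in the Nakano spaces $\ell(p_n)$ with nondecreasing exponents, and show that it also governs a theorem of Park's type (Theorem \ref{t2}). For instance, let
\[
p_n=1-c\,\frac{\log\log\log n}{\log n}\qquad(n\text{ large},\ c>0).
\]
The space is never locally convex, and all convex-valued lower semicontinuous correspondences on paracompact spaces have approximate selections exactly when $c\le1$. For these $c$, lower semicontinuity cannot be relaxed to almost lower semicontinuity.

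The closest earlier work is that of Dobrowolski and van Mill \cite{dvm}; see also the survey \cite[Section 3]{rs}. They proved that convex-valued lower semicontinuous correspondences into any metric linear space have approximate selections if the domain is a $C$-space. They also characterized convex absolute retracts by approximate selections of certain correspondences with finite-dimensional compact values. This gives a failure in Cauty's space \cite{cau}, but none in $\ell_p$, which is an absolute retract. Dobrowolski's question on exact selections in $\ell_p$ is recorded in \cite[Problem 3]{rs}; our example in $\ell_p$ does not even have approximate ones. With open lower sections, selections exist in every topological vector space \cite{gut}. The construction in Section 4 starts from Filippov's correspondence on probability measures \cite{fil}, in the tree form described in \cite[Section 2]{rs}. What we add to it is the choice of weights and an estimate which is stable under perturbations of a fixed size.

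Section 2 fixes the notation. Section 3 states the problem and treats almost lower semicontinuous correspondences. Section 4 treats lower semicontinuous correspondences in Nakano spaces, and Section 5 contains concluding remarks.

\section{Preliminaries and notation}

All vector spaces are real. The topology of a metric linear space $Y$ is given by an $F$-norm, so that $\|y+z\|\le\|y\|+\|z\|$ and $\|ty\|\le\|y\|$ for $|t|\le1$. We write $B_\delta=\{y:\|y\|<\delta\}$ and $d(y,A)=\inf_{a\in A}\|y-a\|$. Paracompact spaces are Hausdorff, and partitions of unity are locally finite.

Let $T:S\tto Y$ be a correspondence. It is \emph{lower semicontinuous} (l.s.c.) if $\{s:T(s)\cap U\ne\emptyset\}$ is open for each open $U\subset Y$. It is \emph{almost lower semicontinuous} (a.l.s.c.) if, for all $s\in S$ and $\eps>0$, there are $y\in Y$ and a neighborhood $V$ of $s$ such that $d(y,T(s'))<\eps$ for all $s'\in V$. An \emph{$\eps$-selection} of $T$ is a continuous map $g:S\to Y$ with $d(g(s),T(s))<\eps$ for all $s$. We denote by $\overline T$ the correspondence whose graph is the closure of the graph $\Gr T$.

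The Hilbert cube $Q$ is $[0,1]^J$ for a countably infinite set $J$. After rescaling its coordinates, we regard it as a compact convex subset of Hilbert space, whose norm is written $|\cdot|_2$.

A linearly independent sequence $(e_n)$ in $Y$ is a \emph{regular basic sequence} if $\inf_n\|e_n\|>0$ and the projections $\pi_m(\sum u_ne_n)=\sum_{n\le m}u_ne_n$ are equicontinuous on its linear span. By a theorem of Kalton and Shapiro \cite{ks}, a complete metric linear space contains such a sequence if and only if it is not minimal, that is, if it admits a strictly weaker Hausdorff vector topology. Examples are $\ell_p$, $H_p$, $L_p$ and $L_0$, and every complete space with a separating dual which is not locally convex.

Given $0<p_1\le p_2\le\dots\le1$, the \emph{Nakano space} $\ell(p_n)$ consists of the sequences $y$ with $\|y\|=\sum_n|y_n|^{p_n}<\infty$; see \cite{sim}. Its unit vectors $e_n$ form a regular basic sequence.

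We will use Browder's theorem \cite{bro}: if $X$ is a nonempty compact convex subset of a Banach space and $H:X\tto X$ has nonempty convex values and open lower sections $H^{-1}(u)=\{x:u\in H(x)\}$, then $H$ has a fixed point.

\section{Main results}

Let $X$ be a nonempty compact convex subset of a Banach space, $Y$ a metric linear space and $Z$ a topological vector space. For $x\in X$, let $C(x)\subset Z$ be a pointed closed convex cone with nonempty interior. Let $K:X\tto X$, $T:X\tto Y$ and $f:X\times Y\times X\tto Z$ have nonempty values. The problem of \cite{pat} is the following.

\medskip
(GVQEP) Find $(x,y)\in X\times Y$ such that $x\in\overline K(x)$, $y\in\overline T(x)$ and $f(x,y,u)\nsubseteq-\inte C(x)$ for all $u\in K(x)$.
\medskip

An \emph{$\eps$-solution} is defined by replacing $y\in\overline T(x)$ with $d(y,T(x))<\eps$. Put
\[
P(x,y)=\{u\in X:f(x,y,u)\subseteq-\inte C(x)\}.
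\]
To isolate the role of $T$, we impose classical assumptions on the other data.

\begin{definition}
The problem is \emph{regular} if

i) $K$ is l.s.c.\ with convex values;

ii) $P$ has an open graph in $X\times Y\times X$, and $x\notin\co P(x,y)$ for all $(x,y)$.
\end{definition}

The first lemma is a standard argument from the theory of abstract economies (compare \cite{yuan}).

\begin{lemma}\label{l1}
If $T$ has an $\eps$-selection $g$, then every regular problem with this $T$ has an $\eps$-solution.
\end{lemma}

\begin{proof}
Put $P'(x)=P(x,g(x))$. The set $\Phi=\{x:x\in\overline K(x)\}$ is closed and the set $A=\{x:K(x)\cap P'(x)\ne\emptyset\}$ is open. Any $x\in\Phi\setminus A$ gives the $\eps$-solution $(x,g(x))$. So suppose that $\Phi\subset A$, and choose a closed set $B\subset A$ with $\Phi\subset\inte_XB$. Let $K_j(x)=\{u\in X:d(u,K(x))<1/j\}$ and
\[
H_j(x)=\begin{cases}K_j(x)\cap\co P'(x),&x\in B,\\ K_j(x),&x\notin B.\end{cases}
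\]
The values of $H_j$ are nonempty and convex. Its lower sections $K_j^{-1}(u)\cap[(\co P')^{-1}(u)\cup(X\setminus B)]$ are open. Hence $H_j$ has a fixed point $x_j$, and $x_j\notin B$ by ii). A cluster point of $(x_j)$ lies in $\Phi\setminus\inte_XB$, a contradiction.
\end{proof}

Both of our counterexamples have the following form.

\begin{definition}
A continuous map $h:Y\to Q$ is an \emph{$\eps$-escape map} for $T:Q\tto Y$ if, for each $y\in Y$, there is a neighborhood $V$ of $h(y)$ such that $d(y,T(x))\ge\eps$ for all $x\in V$.
\end{definition}

\begin{lemma}\label{l2}
If $T:Q\tto Y$ has nonempty values and an $\eps$-escape map $h$, then some regular problem with this $T$ has neither a solution nor an $\eps$-solution. In particular, $T$ has no $\eps$-selection.
\end{lemma}

\begin{proof}
Take $X=Q$, $K(x)=Q$, $Z=\mathbb R$, $C(x)=[0,\infty)$ and
\[
f(x,y,u)=\{|u-h(y)|_2^2-|x-h(y)|_2^2\}.
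\]
The problem is regular, and $P(x,y)=\emptyset$ only if $x=h(y)$. In that case $d(y,T(x))\ge\eps$. Also $y\notin\overline T(x)$, because $V\times(y+B_\eps)$ misses $\Gr T$. The last assertion follows from Lemma \ref{l1}.
\end{proof}

\begin{theorem}\label{t1}
Let $Y$ be a metric linear space containing a regular basic sequence. The following are equivalent:

i) $Y$ is locally convex;

ii) every a.l.s.c.\ correspondence with nonempty convex values from a paracompact space to $Y$ has an $\eps$-selection for each $\eps>0$;

iii) every regular problem in which $T:X\tto Y$ is a.l.s.c.\ with convex values has an $\eps$-solution for each $\eps>0$.

\noindent If i) fails, there is an a.l.s.c.\ correspondence $T:Q\tto Y$ with nonempty convex values which has an $\eps$-escape map for some $\eps>0$.
\end{theorem}

\begin{proof}
The implication i)$\Rightarrow$ii) is the argument of \cite{dk}. Choose $\delta$ with $\co B_\delta\subset B_\eps$, and cover the domain by open sets $V_i$ on which $d(y_i,T(s))<\delta$ for some point $y_i$. For a subordinate partition of unity $(\varphi_i)$, the map $\sum\varphi_iy_i$ is an $\eps$-selection. Lemma \ref{l1} gives ii)$\Rightarrow$iii). By Lemma \ref{l2}, it remains to prove the last assertion.

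The idea is to force any point of $T(x)$ near $y$ to give almost equal weights to a large group of vertices. We then move these vertices by small vectors whose mean is large.

\smallskip
\emph{Step 1. The constants.} Let $(e_n)$ be a regular basic sequence, $L$ its linear span and $L_m=\pi_mL$, with $\pi_0=0$. Since $Y$ is not locally convex, there is $\sigma>0$ such that $2\sigma<\inf\|e_n\|$ and every $\co B_\delta$ contains a point of norm greater than $4\sigma$. Approximating the weights by rational numbers and rescaling, we obtain:
\begin{equation}\label{e1}
\parbox{0.84\textwidth}{for all $\delta>0$ and $M\in\mathbb N$, some arithmetic mean $b$ of finitely many vectors of $B_\delta$, repetitions allowed, satisfies $\|b/M\|>4\sigma$.}
\end{equation}
By equicontinuity, there is $0<\eps\le\sigma/3$ such that, for $u=\sum u_ne_n\in L$,
\begin{equation}\label{e2}
\|u\|<7\eps\ \Longrightarrow\ \|u-\pi_mu\|<\sigma\ \ (m\ge0)\quad\text{and}\quad|u_n|<1\ \ (n\ge1).
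\end{equation}
The second conclusion follows from the first, since $\|u_ne_n\|<2\sigma<\|e_n\|$.

\smallskip
\emph{Step 2. The vertices.} We choose successive finite sets $I_1,I_2,\dots$ of positive integers, numbers $R_k>0$ and vectors $v_n$. We put $a_n=R_ke_n$ for $n\in I_k$. Suppose that the choices have been made for all $j<k$. The set
\[
H_k=\Big\{\sum_{j<k}\sum_{n\in I_j}c_na_n:|c_n|\le1\Big\}
\]
is compact. Take an integer $M\ge2^{k+2}$ with $H_k/M\subset B_\sigma$. By \eqref{e1}, there are $q_k$ vectors in $B_{1/k}$ whose mean $b_k$ satisfies $\|b_k/M^2\|>4\sigma$. For $t\ge2^{-k-2}$ and $w\in H_k$ it follows that
\begin{equation}\label{e3}
\|tb_k+w\|\ge\|(tb_k+w)/M\|\ge\|b_k/M^2\|-\|w/M\|>3\sigma .
\end{equation}
Let $\Lambda_k$ be the convex hull of these $q_k$ vectors and $0$. The increasing open sets $\{l:d(l,L_m)<4\eps\}$ cover the compact set $\{l\in\Lambda_k:d(l,L)\le3\eps\}$. So there is $m_k$, larger than all indices used before, such that
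\begin{equation}\label{e4}
l\in\Lambda_k,\quad d(l,L)\le3\eps\ \Longrightarrow\ d(l,L_{m_k})<4\eps .
\end{equation}
Put $I_k=\{m_k+1,\dots,m_k+q_k\}$ and label the $q_k$ vectors as $v_n$, $n\in I_k$. Finally, choose $R_k\ge2^{k+5}q_k$ so large that
\begin{equation}\label{e5}
\Big\|\sum_{n\in I_k}c_nv_n\Big\|<\sigma\quad\text{whenever all }|c_n|\le4/R_k .
\end{equation}
Let $I=\bigcup_kI_k$ and $W=\co\{a_n:n\in I\}$. Each $u\in W$ has unique weights $\alpha_n(u)$ with $u=\sum\alpha_n(u)a_n$.

\smallskip
\emph{Step 3. The correspondence.} For $x\in Q=[0,1]^{\{0\}\cup I}$, put
\[
\mu_k(x)=\min_{n\in I_k}x_n,\qquad A(x)=\bigcup_k\{n\in I_k:x_n<\mu_k(x)+1/R_k\}.
\]
If $x_0>1/2$ and $\sum_{n\in I_k}x_n>2^{-k-1}$ for some $k$, let $k(x)$ be the least such $k$. Otherwise let $k(x)=0$, with $I_0=\emptyset$. Define
\[
T(x)=\co\big(\{a_n:n\in A(x)\setminus I_{k(x)}\}\cup\{a_n+v_n:n\in A(x)\cap I_{k(x)}\}\big).
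\]
Given $x$ and $k\ge1$, pick $n\in A(x)\cap I_k$. For all $x'$ near $x$ we have $n\in A(x')$, and hence $d(a_n,T(x'))<1/k$. Thus $T$ is a.l.s.c.

\smallskip
\emph{Step 4. The escape map.} Let $h_0:Y\to[0,1]$ be continuous, equal to $1$ where $d(y,W)\le\eps$ and to $0$ where $d(y,W)\ge2\eps$. Take a partition of unity on $Y$ subordinate to the cover formed by $\{y:d(y,W)>2\eps\}$ and the balls $u+B_{3\eps}$, $u\in W$. Let $\varphi_u$ be the function attached to $u+B_{3\eps}$, and set
\[
h_n(y)=\sum_{u\in W}\varphi_u(y)\alpha_n(u)\qquad(n\in I).
\]
This defines a continuous map $h:Y\to Q$. Fix $y\in Y$.

Case I. $d(y,W)\ge2\eps$. On the neighborhood $V=\{x:x_0<1/2\}$ of $h(y)$ we have $T(x)\subset W$, so $d(y,T(x))\ge\eps$.

Case II. $\|y-u^0\|<2\eps$ for some $u^0\in W$. Then $\sum_u\varphi_u(y)=1$, and $\|u-u^0\|<5\eps$ whenever $\varphi_u(y)>0$. By \eqref{e2},
\begin{equation}\label{e6}
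|h_n(y)-\alpha_n(u^0)|\le1/R_k\qquad(n\in I_k,\ k\ge1).
\end{equation}
Since $\sum_{n\in I}h_n(y)=1$, there is $k_0$ with $\sum_{n\in I_{k_0}}h_n(y)\ge2^{-k_0}$. Let $V$ consist of those $x$ for which
\[
|x_0-h_0(y)|<1/2\quad\text{and}\quad|x_n-h_n(y)|<1/R_k\quad(n\in I_k,\ 1\le k\le k_0).
\]
Let $x\in V$. If $x_0\le1/2$, then $T(x)\subset W$ and $h_0(y)<1$, so $d(y,T(x))>\eps$. Assume that $x_0>1/2$. As $q_{k_0}/R_{k_0}\le2^{-k_0-5}$, the index $k=k(x)$ satisfies $1\le k\le k_0$.

Suppose that $z\in T(x)$ and $\|y-z\|<\eps$. Write $z=u+l$, where $u\in W$ has weights supported in $A(x)$ and $l=\sum_{n\in I_k}\alpha_n(u)v_n\in\Lambda_k$. Then $\|l+u-u^0\|<3\eps$. By \eqref{e4}, there is $u^*\in L_{m_k}$ with $\|l-u^*\|<4\eps$, so $\|u-u^0+u^*\|<7\eps$. Put $w=\pi_{m_k}(u-u^0)\in H_k$. Applying \eqref{e2} to $u-u^0+u^*$, we obtain
\[
\|u-u^0-w\|<\sigma\quad\text{and}\quad|\alpha_n(u)-\alpha_n(u^0)|\le1/R_k\quad(n\in I_k).
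\]
The first inequality gives $\|l+w\|<3\eps+\sigma\le2\sigma$. The second, together with \eqref{e6} and $x\in V$, gives $|\alpha_n(u)-x_n|\le3/R_k$ for $n\in I_k$.

Let $\mu=\mu_k(x)$ and $n\in I_k$. If $n\in A(x)$, then $|x_n-\mu|<1/R_k$. If not, then $\alpha_n(u)=0$ and $0\le\mu\le x_n\le3/R_k$. In both cases,
\[
|\alpha_n(u)-\mu|\le4/R_k\quad\text{and}\quad|x_n-\mu|\le3/R_k .
\]
Consequently, $t=q_k\mu>2^{-k-1}-3q_k/R_k>2^{-k-2}$, and $\|l-tb_k\|<\sigma$ by \eqref{e5}. Therefore $\|tb_k+w\|<3\sigma$, which contradicts \eqref{e3}. Hence $d(y,T(x))\ge\eps$ on $V$.
\end{proof}

\section{Lower semicontinuous correspondences in Nakano spaces}

The correspondence above moves the vertices discontinuously. The next theorem shows that this cannot always be avoided.

\begin{theorem}\label{t2}
Let $0<p_1\le p_2\le\dots\le1$ and $Y=\ell(p_n)$. The following are equivalent:

i) $\displaystyle\sum_{n\ge2}\Big(1-p_n+\frac1{\log n}\Big)n^{p_n-2}=\infty$;

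ii) every l.s.c.\ correspondence with nonempty convex values from a paracompact space to $Y$ has an $\eps$-selection for each $\eps>0$;

iii) every regular problem in which $T:X\tto Y$ is l.s.c.\ with convex values has an $\eps$-solution for each $\eps>0$;

iv) if $G:Y\tto Y$ is l.s.c.\ with convex values, all of which meet one compact set, then $\inf_yd(y,G(y))=0$.

\noindent If i) fails, there is an l.s.c.\ correspondence $T:Q\tto Y$ with convex values, all meeting one compact set, which has a $\frac18$-escape map.
\end{theorem}

We need three lemmas. If $p_n=1$ for some $n$, then i) holds. If $p_n<1$ for all $n$, we put $r(t)=1-p_{\lfloor e^t\rfloor}$ and define
\[
t_0=1,\qquad r_k=r(t_k),\qquad t_{k+1}=t_k+1/r_k,\qquad\lambda_k=r_kt_k .
\]
The sequence $(r_k)$ is nonincreasing and $t_{k+1}>t_k+1$. Moreover,
\begin{equation}\label{e7}
r_kt_{k+1}=\lambda_k+1\quad\text{and}\quad r_{k+1}t_k\ge\lambda_{k+1}-1 .
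\end{equation}

\begin{lemma}\label{l3}
If $p_n<1$ for all $n$, then i) holds if and only if $\sum_ke^{-\lambda_k}=\infty$.
\end{lemma}

\begin{proof}
Put $\lambda(t)=tr(t)$. The substitution $s=e^t$ shows that i) is equivalent to the divergence of
\[
\int_1^\infty\Big(r(t)+\frac1t\Big)e^{-\lambda(t)}\,dt=\int_1^\infty(1+\lambda(t))e^{-\lambda(t)}\,\frac{dt}t .
\]
By \eqref{e7}, we have $\lambda_{k+1}-1\le\lambda(t)\le\lambda_k+1$ on $[t_k,t_{k+1}]$. The function $(1+\lambda)e^{-\lambda}$ is decreasing for $\lambda\ge0$. So the integral over this interval is at least
\[
(2+\lambda_k)e^{-\lambda_k-1}\log(1+1/\lambda_k)\ge e^{-\lambda_k-1}.
\]
It is at most $(1+1/\lambda_k)e^{1-\lambda_{k+1}}$. Since $\sum e^{-\lambda_k}<\infty$ implies $\lambda_k\to\infty$, both implications follow.
\end{proof}

\begin{lemma}\label{l4}
Assume i), and let $\Gamma=19e^{4/p_1}$. For each $N\in\mathbb N$, there are finitely many integers $N_k\ge N$ and numbers $\nu_k>0$ with $\sum\nu_k=1$ such that
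\begin{equation}\label{e8}
\sum_{k:\,N_k<n}\nu_k\Big(\frac{N_k+2}{\nu_k}\Big)^{1/p_n-1}\le\Gamma\qquad\text{for all }n .
\end{equation}
\end{lemma}

\begin{proof}
If $p_n=1$ for some $n$, a single large $N_k$ with weight $1$ will do. Otherwise we select indices by a rising sun argument. Call $j$ a \emph{record} if $\lambda_j\le\lambda_k+(j-k)/4$ for all $k<j$. If $j$ is not a record and $k$ is the last record before it, then $\lambda_j>\lambda_k+(j-k)/4$. By Lemma \ref{l3}, the sum of $e^{-\lambda_j}$ over the records therefore diverges. The indices with $r_j\lambda_j>1$ have $\lambda_j^2>t_j>j$, so their contribution is finite. Hence there is a finite set $\mathcal R$ of records such that
\[
r_k\lambda_k\le1,\quad e^{t_k}\ge N\quad(k\in\mathcal R),\qquad\theta:=\sum_{k\in\mathcal R}e^{-\lambda_k}\in[1,2].
\]
For $k\in\mathcal R$, put $N_k=\lfloor e^{t_k}\rfloor$ and $\nu_k=e^{-\lambda_k}/\theta$.

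Fix $n$ for which the sum in \eqref{e8} is not empty. Let $j$ be the largest index in $\mathcal R$ with $N_j<n$. For $k\in\mathcal R$ with $k\le j$, we have
\[
\frac1{p_n}-1\le\frac{r_j}{1-r_j}\le\min\Big\{r_j+\frac{r_k^2}{p_1},\ \frac{r_k}{p_1}\Big\},\qquad\log\frac{N_k+2}{\nu_k}\le t_k+\lambda_k+\log6 .
\]
As $r_k^2t_k=r_k\lambda_k\le1$, the product of the two left-hand sides is at most $r_jt_k+4/p_1$. So it suffices to prove that
\[
\sum_{k\in\mathcal R,\ k\le j}e^{r_jt_k-\lambda_k}\le19 .
\]
Each index falls under one of three cases.

Case I. $r_j\ge r_k/2$. Since $j$ is a record and $t_j-t_k\ge(j-k)/r_k$,
\[
\lambda_k-r_jt_k=\lambda_k-\lambda_j+r_j(t_j-t_k)\ge(j-k)/4 .
\]
These terms contribute at most $(1-e^{-1/4})^{-1}<5$.

Case II. $r_jt_k\le1$. These terms contribute at most $e\theta<6$.

Case III. $r_j<r_k/2$ and $r_jt_k>1$. Put $s_i=r_jt_i$, so that $1<s_k<\lambda_k/2$. The term is at most
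\[
e^{-\lambda_k/2}\le\frac8{\lambda_k(\lambda_k+1)}\le\frac8{s_k(\lambda_k+1)}=8\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big).
\]
By telescoping, these terms contribute at most $8$.
\end{proof}

The next lemma takes the place of local convexity.

\begin{lemma}\label{l5}
Assume i). Let $\delta>0$, $N\in\mathbb N$ and $U_N=\{y:\|y-\pi_Ny\|<\delta\}$. There is a continuous linear operator $D:Y\to Y$ of finite rank with the following properties:

a) $d(Dz,\co A)\le(\Gamma+1)\delta$ for all $A\subset U_N$ and $z\in\co A$;

b) if $S$ is paracompact and $T:S\tto Y$ is l.s.c.\ with convex values, all meeting a set $M\subset U_N$, then there is a continuous $g:S\to\co D(M)$ such that $d(g(s),T(s))\le(\Gamma+2)\delta$ for all $s$.
\end{lemma}

\begin{proof}
Take $N_k$ and $\nu_k$ from Lemma \ref{l4}, and put
\[
D=\sum_k\nu_k\pi_{N_k},\qquad\theta_k=\frac{\nu_k}{N_k+2},\qquad w_k(y)=\sum_{n>N_k}\theta_k^{1-1/p_n}|y_n|^{p_n}.
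\]
By \eqref{e8}, $\sum_k\nu_kw_k(y)\le\Gamma\delta$ for $y\in U_N$.

a) We may assume that $A$ is finite. Let $z=\sum_{a\in A}\alpha_aa$ be a convex combination. For each $k$, apply Carath\'eodory's theorem to the points $(\pi_{N_k}a,w_k(a))$ of $\mathbb R^{N_k+1}$. It gives convex weights $\beta^k_a$, at most $N_k+2$ of them nonzero, such that
\[
\sum_a\beta_a^k\pi_{N_k}a=\pi_{N_k}z,\qquad\sum_a\beta^k_aw_k(a)=\sum_a\alpha_aw_k(a).
\]
The point $z'=\sum_{k,a}\nu_k\beta^k_aa$ lies in $\co A$, and
\[
z'-Dz=\sum_{k,a}\nu_k\beta^k_a(a-\pi_{N_k}a).
\]
For $c\ge0$, $\theta>0$ and $0<p\le1$, we have $c^p\le c\,\theta^{1-1/p}+\theta$, as one sees by treating $c^p<\theta$ and $c^p\ge\theta$ separately. Thus $\|c(a-\pi_{N_k}a)\|\le c\,w_k(a)+\theta_k\delta$. Summing over the nonzero terms, we obtain
\[
\|z'-Dz\|\le\sum_a\alpha_a\sum_k\nu_kw_k(a)+\delta\sum_k(N_k+2)\theta_k\le(\Gamma+1)\delta .
\]

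b) Let $B\subset B_\delta$ be a convex open neighborhood of $0$ in the finite-dimensional space $D(Y)$. The open sets
\[
O_z=\{s:T(s)\cap U_N\cap D^{-1}(Dz+B)\ne\emptyset\},\qquad z\in M,
\]
cover $S$. Take a subordinate partition of unity $(\varphi_z)$ and put $g=\sum\varphi_zDz$. Fix $s$. Whenever $\varphi_z(s)>0$, choose $z'\in T(s)\cap U_N$ with $Dz'-Dz\in B$. Then $D(\sum\varphi_z(s)z')-g(s)\in B$, and a) applies with $A=T(s)\cap U_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $\delta>0$. The sets $U_N$ form an increasing open cover of $Y$.

\smallskip
i)$\Rightarrow$iv). The given compact set $M$ lies in some $U_N$. Apply Lemma \ref{l5} b) to $G$. The resulting map $g$ sends the finite-dimensional compact convex set $\co D(M)$ into itself. By Brouwer's theorem it has a fixed point $y$, and $d(y,G(y))\le(\Gamma+2)\delta$.

\smallskip
i)$\Rightarrow$ii). Let $T:S\tto Y$ be given. The sets $O_j=\{s:T(s)\cap U_j\ne\emptyset\}$, $j\ge1$, form an increasing open cover of $S$. Take a subordinate partition of unity $(\varphi_j)$ and put $\tau=1+\sum_jj\varphi_j$. The closed set $S_j=\{\tau\le j+1\}$ lies in $O_j$, because at each of its points some $\varphi_i$ with $i\le j$ is positive. Lemma \ref{l5} b), with $M=U_j$, gives a continuous $g_j:S_j\to Y$ with $d(g_j(s),T(s))\le(\Gamma+2)\delta$.

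Put $\psi_j=\max\{0,1-|\tau-j|\}$ and $g=\sum_j\psi_jg_j$, where each term is extended by zero outside $S_j$. The map $g$ is continuous. At each point it is a convex combination of at most two of the $g_j(s)$. Hence $d(g(s),T(s))\le2(\Gamma+2)\delta$.

\smallskip
Lemma \ref{l1} gives ii)$\Rightarrow$iii). It remains to prove the last assertion of the theorem: then iii) fails by Lemma \ref{l2}, and iv) fails for $G=T\circ h$. So assume that i) fails. Then all $p_n<1$ and $\sum e^{-\lambda_k}<\infty$.

\smallskip
\emph{Step 1. A weighted tree.} Let $n_k$ be the power of $2$ with $e^{t_k}/4<n_k\le e^{t_k}/2$. Then $n_0=1$ and $n_{k+1}\ge2n_k$. The sets $J_k=\{n_k,\dots,2n_k-1\}$ are disjoint, and $p_n\le1-r_k$ for $n\in J_k$. For $k\ge1$, split $J_k$ into $n_{k-1}$ \emph{families} of size $q_k=n_k/n_{k-1}$. Assign the elements of $J_{k-1}$ bijectively to these families as their \emph{parents}. Put
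\[
c_k=n_{k-1}^{-r_k},\qquad a_n=c_k^{1/p_n}\quad(n\in J_k),\qquad\eta_k=2^{-k-3}/n_k .
\]
By \eqref{e7}, $c_k\le4e^{1-\lambda_k}$, so $\sum c_k<\infty$.

A \emph{branch} is a sequence $\omega=(\omega_k)_{k\ge1}$ in which $\omega_k\in J_k$ is the parent of $\omega_{k+1}$. Put $z^\omega=\sum_ka_{\omega_k}e_{\omega_k}$. The $k$th term has norm $c_k$, so the set $\Omega$ of all $z^\omega$ is compact.

\smallskip
\emph{Step 2. The correspondence.} Let $J=\bigcup_{k\ge1}J_k$ and $x\in Q=[0,1]^J$. Call $n\in J_k$ \emph{allowed at $x$} if $x_n<\eta_k+\min_{i\in\Phi}x_i$, where $\Phi$ is the family containing $n$. Define
\[
T(x)=\co\{z^\omega:\text{all }\omega_k\text{ are allowed at }x\}.
\]
Every family has an allowed member, so $T(x)$ meets $\Omega$. If $\omega$ is allowed at $x$, then its first $m$ entries are allowed at all nearby $x'$. They extend to a branch $\omega'$ allowed at $x'$, and $\|z^\omega-z^{\omega'}\|\le2\sum_{k>m}c_k$. Taking convex combinations, we see that $T$ is l.s.c.

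Let $h_n(y)$ be the point of $[0,1]$ nearest to $y_n/a_n$, for $n\in J$. The map $h:Y\to Q$ is continuous.

\smallskip
\emph{Step 3. A limiting distribution.} Suppose that $h$ is not a $\frac18$-escape map. Then there are $y\in Y$, points $x^i\to x:=h(y)$ and $z^i\in T(x^i)$ with $\|z^i-y\|<\frac18$. Passing to a subsequence, we may assume that $z_n^i/a_n\to\mu_n\in[0,1]$ for each $n\in J$. Put $\mu_1=1$ at the root. The sum of $\mu$ over a family equals its value at the parent. If $n$ lies in the family $\Phi\subset J_k$ and $\mu_n>0$, then $x_n\le\eta_k+\min_{i\in\Phi}x_i$. By Fatou's lemma,
\begin{equation}\label{e9}
\sum_{n\in J}|a_n\mu_n-y_n|^{p_n}\le\tfrac18 .
\end{equation}
Put $\gamma_n=|\mu_n-x_n|$ and $\xi_k=c_k\sum_{n\in J_k}\gamma_n^{1-r_k}$. We have $\gamma_n\le1$ and $\gamma_n\le|\mu_n-y_n/a_n|$. Since $p_n\le1-r_k$ on $J_k$, \eqref{e9} gives $\sum_k\xi_k\le\frac18$.

\smallskip
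\emph{Step 4. The distribution stays spread out.} Put
\[
M_k=\sum_{n\in J_k}\min\{\mu_n,1/n_k\},\qquad\text{so that }M_0=1 .
\]
Consider a family $\Phi\subset J_k$ with parent $s$. Let $m=\min_{n\in\Phi}x_n$ and $\gamma_\Phi=\sum_{n\in\Phi}\gamma_n$. For $n\in\Phi$, we have $|\mu_n-m|\le\gamma_n+\eta_k$. Indeed, this follows from Step 3 if $\mu_n>0$, and from $0\le m\le x_n=\gamma_n$ if $\mu_n=0$. The mean of $\mu$ over $\Phi$ is $\mu_s/q_k$, so
\[
\sum_{n\in\Phi}|\mu_n-\mu_s/q_k|\le2\gamma_\Phi+2q_k\eta_k .
\]
Let $\theta=\min\{\mu_s,1/n_{k-1}\}$. As $\theta/q_k\le1/n_k$ and $\theta\le\mu_s$, we obtain
\begin{align*}
\theta-\sum_{n\in\Phi}\min\{\mu_n,1/n_k\}
&\le\sum_{n\in\Phi}(\theta/q_k-\mu_n)_+\\
&\le2\min\{1/n_{k-1},\gamma_\Phi\}+2q_k\eta_k\\
&\le2c_k\sum_{n\in\Phi}\gamma_n^{1-r_k}+2q_k\eta_k .
\end{align*}
The last step uses $\min\{a,b\}\le a^{r_k}b^{1-r_k}$ and the subadditivity of $b\mapsto b^{1-r_k}$. Summing over the families gives $M_{k-1}-M_k\le2\xi_k+2n_k\eta_k$. Hence $M_k\ge1-\frac14-\frac14=\frac12$ for all $k$. Therefore, for every $k\ge1$,
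\[
\sum_{n\in J_k}(a_n\mu_n)^{p_n}\ge c_k\sum_{n\in J_k}\min\{\mu_n,1/n_k\}^{1-r_k}\ge c_kn_k^{r_k}M_k\ge\tfrac12 .
\]
But \eqref{e9} bounds the sum of the left-hand sides over $k$ by $\|y\|+\frac18$. This contradiction completes the proof.
\end{proof}

\begin{corollary}
a) Assertions ii)--iv) of Theorem \ref{t2} fail in $\ell_p$ for every $0<p<1$.

b) Let $c>0$, and let $(p_n)$ be a nondecreasing sequence in $(0,1]$ with $p_n=1-c\log\log\log n/\log n$ for large $n$. Assertions ii)--iv) of Theorem \ref{t2} hold in $\ell(p_n)$ if and only if $c\le1$. Assertions ii) and iii) of Theorem \ref{t1} fail there for every $c$.
\end{corollary}

\begin{proof}
In a), the series converges. In b), its terms are eventually
\[
\frac{1+c\log\log\log n}{n\log n\,(\log\log n)^c},
\]
so it diverges exactly when $c\le1$. The vectors $\delta^{1/p_n}e_n$, $n\le N$, have norm $\delta$, while their mean has norm at least $\delta N^{1-p_N}$, which tends to infinity. So the space is not locally convex, and Theorem \ref{t1} applies.
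\end{proof}

\begin{remark}
Park's theorem, as quoted in \cite[Theorem 2]{pat}, assumes that the range of the correspondence is totally bounded and of the Zima type. Theorem \ref{t2} iv) tells us in which of these Nakano spaces, for l.s.c.\ correspondences on the whole space, both assumptions can be replaced by asking that each value meet a fixed compact set.
\end{remark}

\begin{remark}
The tree example can be fitted to the hypotheses of \cite[Theorem 3]{pat}. Let the parameter range over $Y_0=\overline{\co}\,\Omega$, and note that $\overline T(0)=Y_0$. Take distinct $y^1,y^2\in\Omega$, so that $h(y^1)\ne h(y^2)$. The set
\[
A=\Gr\overline T\cup\{(h(y^1),y^2),(h(y^2),y^1)\}
\]
is closed and contains no point $(h(y),y)$. Let $K(x)=Q$ and $C(x)=[0,\infty)$. Let $f(x,y,u)=\{|u-h(y)|_2^2-|u-x|_2^2\}$ for $(x,y)\in A$, and $f(x,y,u)=\{0\}$ otherwise. Then $P(x,y)$ is convex, and it is nonempty exactly on $A$. The closure of $\Gr P$ contains no point $(x,y,x)$. The closures of the values of $P$ at the two added points cover $Q$, and $f$ is continuous relative to $A\times Q$. Thus all the hypotheses of that theorem hold, except possibly the compactness of $Y_0$ and the Zima condition on $T(Q)$. There is no solution, since $\Gr\overline T\subset A$.
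\end{remark}

\section{Concluding remarks}

For metric linear spaces with a regular basic sequence, local convexity is exactly what the approximation technique needs for almost lower semicontinuous correspondences. For lower semicontinuous correspondences into Nakano spaces with nondecreasing exponents, the exact requirement is the divergence of a series, and it is strictly weaker. So the two continuity assumptions, which lead to the same approximate selection theorem in Banach spaces, separate once local convexity is dropped.

The ranges of our correspondences are not relatively compact, so the examples do not contradict the existence theorems for compact ranges. Our proof of Theorem \ref{t1} does not cover spaces without a regular basic sequence, such as the quasi-Banach space constructed by Kalton \cite{kal}. We do not know whether the theorem holds for them.

\begin{thebibliography}{99}

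\bibitem{bro} F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968), 283--301.

\bibitem{cau} R. Cauty, Un espace m\'etrique lin\'eaire qui n'est pas un r\'etracte absolu, Fund. Math. 146 (1994), 85--99.

\bibitem{dk} F. Deutsch and P. Kenderov, Continuous selections and approximate selection for set-valued mappings and applications to metric projections, SIAM J. Math. Anal. 14 (1983), 185--194.

\bibitem{dvm} T. Dobrowolski and J. van Mill, Selections and near-selections in metric linear spaces without local convexity, Fund. Math. 192 (2006), 215--232.

\bibitem{fil} V. V. Filippov, On a question of E.A. Michael, Comment. Math. Univ. Carolin. 45 (2004), 735--737.

\bibitem{gut} V. Gutev, Continuous selections, function spaces and partitions of unity, arXiv:2602.21313.

\bibitem{kal} N. J. Kalton, The basic sequence problem, Studia Math. 116 (1995), 167--187.

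\bibitem{ks} N. J. Kalton and J. H. Shapiro, Bases and basic sequences in $F$-spaces, Studia Math. 56 (1976), 47--61.

\bibitem{pat} M. Patriche, Generalized vector quasi-equilibrium problems involving relaxed continuity of the set-valued maps, arXiv:1605.03051.

\bibitem{rs} D. Repov\v{s} and P. V. Semenov, Continuous selections of multivalued mappings, in: Recent Progress in General Topology III, Atlantis Press, 2014; arXiv:1401.2257.

\bibitem{sim} S. Simons, The sequence spaces $l(p_\nu)$ and $m(p_\nu)$, Proc. London Math. Soc. (3) 15 (1965), 422--436.

\bibitem{yuan} G. X.-Z. Yuan, The study of minimax inequalities and applications to economies and variational inequalities, Mem. Amer. Math. Soc. 132 (1998), no. 625.

\end{thebibliography}

\end{document}
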